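# How Long Can Stored Smashed Data Replace a Straggler? A Sharp Step-Size Threshold for Convex Server Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Split federated learning systems compensate for a straggler by replaying its stored smashed data or by generating new data from them. We determine, up to logarithmic factors, how many stored samples are needed to keep the server-side gradient within ε of the true gradient at each of T gradient-descent updates. We assume a fixed smashed-data distribution and a per-sample loss that is convex, 1-Lipschitz and L-smooth, and we take the worst case over losses, distributions and dimensions. The answer changes abruptly at the step size η = 2/L. If ηL ≤ 2, a new replay mechanism needs only O(ε⁻² log⁴ T) samples. For every fixed ηL > 2 and sufficiently small ε, every mechanism needs Ω(Tε⁻²/log(T/ε)) samples, even if it knows the loss and has unlimited computing power. In this regime no generator improves by more than logarithmic factors on using each sample once. The hard instances have server models of polynomial dimension and smashed samples of exponential length. As a consequence, supplying 1/ε² gradients of accuracy ε to gradient descent on a Lipschitz convex loss takes Θ̃(ε⁻⁴) samples, which answers a question of Livni.**

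***Index Terms*—Split federated learning, stragglers, smashed data generation, adaptive data analysis, sample complexity**

## I. Introduction

In split federated learning, clients run the first layers of a model and upload the cut-layer activations, called smashed data, to a server that trains the remaining layers [2]. When a client straggles, its data are missing from the server-side gradient. GAS [3] and SAGE-HSFL [1] fill this gap by fitting label-wise Gaussian distributions to earlier smashed data and sampling from them. Xie et al. [1] measure success by the gradient dissimilarity, the distance between the gradient that the server uses and the true one. Their Lemma 2 shows that generation helps when the generated gradient is accurate enough, and their experiments compare Gaussian generation, mixture models and replay. This leaves a basic question open. For how many updates can a finite pool, used in the best possible way, stand in for a straggler?

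Three features make the question difficult. (i) *Finite information:* a generator produces any number of samples, but knows only what the pool contains. (ii) *Feedback:* after one update the model depends on the pool, so concentration bounds for a fixed model no longer apply. (iii) *Dimension:* the server model usually has many more parameters than the pool has samples. Using every sample once avoids the last two problems at a cost of Õ(T/ε²) samples, whereas a single update needs Ω(1/ε²). These bounds differ by a factor of T.

The feedback problem is the subject of adaptive data analysis. Differential privacy allows a sample to be reused [4], [5], but its bounds for vector queries grow polynomially with the dimension, including the bounds for contractive analysts in [6]. The lower bounds in [7]–[9] use an adversarial analyst who knows secrets about the distribution. For analysts without such knowledge, the lower bound in [10] uses public-key cryptography and covers only efficient mechanisms. In our problem the analyst is gradient descent, which is public and deterministic, and the mechanism can simulate it in advance.

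For gradient descent itself, the stability bound of [11] applies when ηL ≤ 2 but grows linearly with T. On non-smooth losses, full-batch replay can overfit [12]. The closest work is by Livni [13], who asked how many samples are needed to supply O(1/ε²) gradients of accuracy ε to gradient descent with step size O(ε) on a Lipschitz convex loss. He proved a lower bound of Ω(√T/ε²) against a malicious analyst. For gradient descent he proved Ω̃(ε^{−2.5}), provided that the mechanism sees only first-order information at the iterates and is post hoc generalizing. The dimension-free upper bound was Õ(ε⁻⁴).

We close these gaps for convex server models. The contributions are as follows.

- For ηL ≤ 2, we give an online mechanism, anchored replay, that keeps all T gradients ε-accurate with O(ε⁻² log⁴ T) samples in any dimension. It extends the recursive regularization of [14], [15] from a single point to a whole trajectory.
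- For every fixed ηL > 2 and small ε, we show that any mechanism needs Ω(Tε⁻²/log(T/ε)) samples in the worst case. This settles Livni's question up to logarithmic factors, with neither of his restrictions on the mechanism.
- The lower bound rests on a simulation result. At any fixed ηL > 2, inexact gradient descent on a smooth convex loss can carry out an arbitrary sequence of adaptive Lipschitz mean queries, with a slowdown logarithmic in their Lipschitz constant.

Section II gives the model and the main theorem. Section III presents anchored replay, Section IV proves the lower bound, and Section V concludes.

## II. System Model and Learning Mechanism

### A. Split Learning with an Absent Client

We consider a period during which a straggler is absent and its client-side model is fixed. Its labeled smashed data $z$ then have a fixed, unknown distribution $P$. The server holds a pool of $n$ independent samples from $P$. Its model is $v\in\mathbb R^d$, its per-sample loss $h(v;z)$ is measurable in $z$, and $F(v)=\mathbb E_{z\sim P}\,h(v;z)$.

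**Assumption 1.** (Convexity) Each $h(\cdot;z)$ is convex on $\mathbb R^d$.

**Assumption 2.** (Smoothness) Each $\nabla h(\cdot;z)$ is $L$-Lipschitz.

**Assumption 3.** (Bounded gradient) $\|\nabla h(v;z)\|\le1$ for all $v$ and $z$.

### B. Compensation Rules

Let $\Pi$ be the projection onto a closed convex set $\mathcal V\subseteq\mathbb R^d$. From a fixed $v_0\in\mathcal V$, the server runs

$$v_{t+1}=\Pi(v_t-\eta g_t),\qquad t=0,\dots,T-1. \tag{1}$$

A *compensation rule* is any measurable, possibly randomized, map from the pool to $(g_0,\dots,g_{T-1})$. It may depend on $h,\mathcal V,v_0,\eta,T$ and $\varepsilon$, but not on $P$. Replay and generators of every kind are special cases. A run is *$\varepsilon$-faithful* if

$$\|g_t-\nabla F(v_t)\|\le\varepsilon\quad\text{for all }t<T. \tag{2}$$

### C. Problem Formulation and Main Result

Let $n^*=n^*(T,\varepsilon,\eta,L)$ be the smallest pool size with the following property. For all $d$, $\mathcal V$, $v_0$ and every loss satisfying Assumptions 1–3, some rule is $\varepsilon$-faithful with probability at least $2/3$ under every $P$. Below, $c$ and $C$ are positive absolute constants, and positive constants with subscript $\gamma$ depend only on $\gamma$.

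**Theorem 1.** *Let $T\ge2$.*

*(i) If $\eta L\le2$ and $\varepsilon\le1/8$, then*

$$\frac{c}{\varepsilon^2}\le n^*\le\frac{C\log^4T}{\varepsilon^2}.$$

*(ii) If $\eta L>2$, let $\gamma=\min\{1,\eta L-2\}$. For $\varepsilon\le\varepsilon_\gamma$,*

$$\frac{c_\gamma T}{\varepsilon^2\log(T/\varepsilon)}\le n^*\le\frac{CT\log T}{\varepsilon^2}.$$

*The lower bound in (ii) holds in a dimension $d\le C_\gamma(T/\varepsilon)^C$, with $v_0=0$, for every $\mathcal V$ that contains the ball of radius $\eta$ about $0$.*

**Corollary 1.** *Let $\varepsilon$ be sufficiently small, $T=\Theta(\varepsilon^{-2})$ and $0<\eta\le1$. For 1-Lipschitz convex losses on the unit ball in arbitrary dimension, the number of samples needed to make gradient descent $\varepsilon$-faithful with probability $2/3$ is $\Omega(\varepsilon^{-4}/\log(1/\varepsilon))$ and $O(\varepsilon^{-4}\log(1/\varepsilon))$.*

Both statements are proved in Section IV-D.

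## III. Anchored Replay Mechanism and Its Analysis

### A. Anchored Replay Mechanism

Let $K=\lceil\log_2T\rceil$ and $\beta_k=2^{k-K}$. Split the pool into $K$ parts of size $b$, and let $F_k$ be the average loss on part $k$. Define

$$M_k(p)=\Pi p-\eta\nabla F_k(\Pi p),\qquad M(p)=\Pi p-\eta\nabla F(\Pi p).$$

The server maintains $K$ auxiliary models. Model $k$ replays only part $k$, and is pulled toward the current positions of models $1,\dots,k-1$. These anchors are independent of part $k$, and they limit how far model $k$ can overfit it.

**Algorithm 1** Anchored Replay

1. Set $p_0^k=v_0$ for $k=1,\dots,K$.
2. At update $t$, for $k=1,\dots,K$ in order:
   - set $x\leftarrow M_k(p_t^k)$;
   - for $j=1,\dots,k-1$ in order, set $x\leftarrow(1-\beta_j)x+\beta_jp_{t+1}^j$;
   - set $p_{t+1}^k\leftarrow x$.
3. Output $g_t=(v_t-p_{t+1}^K)/\eta$, so that (1) gives $v_{t+1}=\Pi p_{t+1}^K$.

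Each update evaluates one gradient per stored sample.

### B. Gradient Dissimilarity Analysis

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $\eta L\le2$ and $T\ge2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\max_{t<T}\|g_t-\nabla F(v_t)\|\le 24K\,\frac{1+\sqrt{2\ln(KT/\delta)}}{\sqrt b}. \tag{3}$$

*Proof:* See Appendix A. ∎

**Remark 1.** The proof is unchanged if the loss varies with $t$, provided that every loss satisfies Assumptions 1–3 and the sequence is independent of the pool. It therefore covers a server that mixes the straggler's loss with mini-batch losses from punctual clients whose client-side models are fixed.

## IV. Lower Bound Above the Threshold

### A. Problem Transformation

We first remove gradient descent from the problem. Let $\mathbb B$ be the unit ball of $\mathbb R^D$. A *query system* of length $R$ consists of Borel maps

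$$q_r(y_1,\dots,y_{r-1};z)\in\mathbb B,\qquad y_1,\dots,y_{r-1}\in\mathbb B,\quad r=1,\dots,R.$$

It is *$\Lambda$-Lipschitz* if, for every $z$, each $q_r$ is $\Lambda$-Lipschitz with respect to $\max_{s<r}\|y_s-y_s'\|$. A sequence $y_1,\dots,y_R\in\mathbb B$ is an *$\alpha$-solution* for $P$ if

$$\|y_r-\mathbb E_{z\sim P}\,q_r(y_1,\dots,y_{r-1};z)\|\le\alpha\quad\text{for all }r. \tag{4}$$

We construct a query system that is hard to solve, and then a convex loss on which every faithful run solves it.

### B. Queries That Use Up the Pool

**Lemma 1.** *Let $R\ge1$, let $\alpha>0$ be at most a small absolute constant, and put $N=\lceil R/\alpha^2\rceil$. There are an $N^9$-Lipschitz query system of length $R$ with $D=N^{22}$ and a random distribution $P$ with the following property. Any algorithm that receives $n\le10^{-5}R/\alpha^2$ samples from $P$ outputs an $\alpha$-solution with probability at most $e^{-N}$.*

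*Proof:* See Appendix B. ∎

As in fingerprinting arguments [7], [8], [16], an accurate answer must correlate with the noise in many of the samples, and later queries exclude those samples. Two devices make this work when the queries are public. First, every possible set of excluded samples has its own independent signal, so evaluating a query at another history does not help. Indexing vectors by subsets is familiar from [17]. Second, every sample carries a very noisy copy of all the noise vectors. In high dimension this copy suffices to compute the correlations, while it reveals too little for the algorithm to cancel them.

### C. Simulating Queries by Convex Gradient Descent

**Lemma 2.** *Let $\gamma\in(0,1]$ and $\eta>0$. Take a $\Lambda$-Lipschitz query system of length $R$ with $\Lambda\ge2$, and an integer $k\ge C_\gamma\log\Lambda$. There are a loss satisfying Assumptions 1–3 with $\eta L=2+\gamma$, in dimension at most $C_\gamma(RDk)^C$, and a Borel decoder with the following property. For every $P$ and every $\varepsilon\le\varepsilon_\gamma$, each $\varepsilon$-faithful run of $Rk$ updates from $v_0=0$ stays in the ball of radius $\eta$, and the decoder maps $v_{Rk}$ to a $C_\gamma\varepsilon$-solution. Here $\mathcal V$ may be any closed convex set that contains this ball.*

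*Proof:* See Appendix C. ∎

The iterate stores past answers through Fourier features, which keep its norm bounded. Because $\eta L>2$, an update can magnify the stored answers by a factor $\kappa>1$. After $O_\gamma(\log\Lambda)$ updates, new gradient errors barely change an answer, and the next query can read it. One further coordinate oscillates with period two. This coordinate makes the dynamics compatible with convexity however close $\eta L$ is to 2.

### D. Proof of Theorem 1 and Corollary 1

For (i), apply Theorem 2 with $\delta=1/3$ and $n=Kb$ to get the upper bound. For the lower bound, take $h(v;z)=zv$ on $\mathbb R$, where $z=\pm1$ has mean $2\varepsilon$ or $-2\varepsilon$. A faithful first gradient identifies the sign of the mean. The two laws have Kullback–Leibler divergence $O(\varepsilon^2)$, so Pinsker's inequality gives $n^*\ge c/\varepsilon^2$. This bound holds for all $\eta$ and $L$.

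For the upper bound in (ii), use a fresh batch of $C\varepsilon^{-2}\log T$ samples at each update and apply (5) below.

For the lower bound, let $\alpha=C_\gamma\varepsilon$, with $C_\gamma\ge1$ from Lemma 2. Put $k=\lceil C'_\gamma\log(T/\varepsilon)\rceil$ and $R=\lfloor T/k\rfloor$. If $R=0$, the claim follows from $n^*\ge c/\varepsilon^2$. Otherwise take the system of Lemma 1. Since $N\le2T/\varepsilon^2$, a large enough $C'_\gamma$ ensures $k\ge C_\gamma\log N^9$, and Lemma 2 supplies a loss of the stated dimension.

Suppose that a rule is faithful for this loss with probability $2/3$ under every $P$. Composing it with the decoder gives an $\alpha$-solution with probability at least $2/3$. Lemma 1 then forces

$$n>10^{-5}R/\alpha^2\ge\frac{c_\gamma T}{\varepsilon^2\log(T/\varepsilon)}.$$

Corollary 1 follows by taking $L=3/\eta$ and the unit ball as $\mathcal V$. The fresh-batch upper bound does not use smoothness. ∎

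**Remark 2.** The lower bound concerns the accuracy of every gradient. It does not exclude reaching a small final loss with inaccurate gradients, as stochastic gradient descent does. It is also a worst-case statement, and each smashed sample in our construction has $2^{O(T/\varepsilon^2)}$ coordinates.

## V. Conclusion

For smooth Lipschitz convex server models and a fixed smashed-data distribution, the step size decides how long a pool can replace a straggler. If $\eta L\le2$, a pool of $n\ge C/\varepsilon^2$ samples supports $\exp(c(n\varepsilon^2)^{1/4})$ faithful updates. At any fixed $\eta L>2$ and small $\varepsilon$, it supports only $\tilde O(n\varepsilon^2)$ in the worst case, whichever generator is used. It remains open whether the lower bound holds for smashed samples of polynomial length, and how the upper bound extends to client-side models that change during the absence.

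## Appendix

Symbols introduced in an appendix are local to it.

### A. Proof of Theorem 2

The mean of $b$ independent, identically distributed vectors in a unit ball has expected deviation at most $1/\sqrt b$. McDiarmid's inequality therefore gives

$$\Pr\Big[\text{deviation}>\big(1+\sqrt{2\ln(1/\delta')}\big)/\sqrt b\Big]\le\delta'. \tag{5}$$

Since $\eta L\le2$, a gradient step on a convex $L$-smooth function is nonexpansive [11]. Hence $M$ and all $M_k$ are nonexpansive.

Define affine maps by $I_{1,t}(x)=x$ and

$$I_{k+1,t}(x)=(1-\beta_k)I_{k,t}(x)+\beta_kp^k_{t+1}. \tag{6}$$

Then $p^k_{t+1}=I_{k,t}(M_k(p^k_t))$. Define comparison trajectories by $\bar p^k_0=v_0$ and $\bar p^k_{t+1}=I_{k,t}(M(\bar p^k_t))$.

The trajectory $\bar p^k$ depends only on parts $1,\dots,k-1$ of the pool. Let $\sigma=(1+\sqrt{2\ln(KT/\delta)})/\sqrt b$. By (5) and a union bound, with probability at least $1-\delta$,

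$$\|M_k(\bar p^k_t)-M(\bar p^k_t)\|\le\eta\sigma\quad\text{for all }k\le K,\ t<T.$$

Assume this event, and write $\|\cdot\|_\infty$ for the largest norm over $t\le T$.

Let $\pi_k=\prod_{j<k}(1-\beta_j)$, which is the Lipschitz constant of $I_{k,t}$. Then

$$\|p^k_{t+1}-\bar p^k_{t+1}\|\le\pi_k\big(\|p^k_t-\bar p^k_t\|+\eta\sigma\big).$$

For $k=1$ we have $T\le2/\beta_1$, and for $k\ge2$ we have $\pi_k\le1-\beta_k/2$. In both cases,

$$\|p^k-\bar p^k\|_\infty\le2\eta\sigma/\beta_k. \tag{7}$$

For $k<K$, (6) gives

$$\|\bar p^{k+1}_{t+1}-\bar p^k_{t+1}\|\le(1-\beta_k)\|\bar p^{k+1}_t-\bar p^k_t\|+\beta_k\|p^k_{t+1}-\bar p^k_{t+1}\|.$$

By induction on $t$, $\|\bar p^{k+1}-\bar p^k\|_\infty\le2\eta\sigma/\beta_k$. Summing this geometric series and using (7) at both ends yields

$$\|p^K-p^k\|_\infty\le6\eta\sigma/\beta_k. \tag{8}$$

Fix $t<T$ and put $r_k=\|I_{k,t}(M(p^K_t))-p^K_{t+1}\|$. Comparing with $\bar p^K$ and using (7) gives $r_K\le4\eta\sigma$. For $k<K$, (6) and (8) give

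$$(1-\beta_k)r_k\le r_{k+1}+6\eta\sigma.$$

Since $\pi_K\ge\prod_{j\ge1}(1-2^{-j})>1/4$, we obtain $r_1\le24K\eta\sigma$. Finally,

$$M(p^K_t)-p^K_{t+1}=\eta\,(g_t-\nabla F(v_t)),$$

which proves (3). ∎

### B. Proof of Lemma 1

Put $\rho=20\alpha$ and $\iota=N^{-10}$, so that $\iota^2D=N^2$. Since $\alpha$ is small, $N$ is large. We also have $\alpha\ge N^{-1/2}$, $R\le N$ and $n\le10^{-5}N$.

*1) The distribution.* For every $U\subseteq[N]=\{1,\dots,N\}$, draw independent vectors $\theta_U,u_{1,U},\dots,u_{N,U}$ from $\mathcal N(0,I_D/D)$. These vectors determine $P$. A sample $z$ consists of a uniform identity $i\in[N]$ and two tables:

$$X_U=\mathbf 1\{i\notin U\}\,(\rho\theta_U+u_{i,U}),\qquad c_{j,U}=u_{j,U}+N^4\zeta_{j,U}.$$

Here $j\in[N]$ and $U\subseteq[N]$, and the $\zeta_{j,U}\sim\mathcal N(0,I_D/D)$ are drawn afresh for each sample. Call $z$ *regular* if all $\|X_U\|\le2$ and all $\|c_{j,U}\|\le2N^4$.

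*2) The queries.* For $\pi\in[0,1]^N$, let $\lambda_U(\pi)$ be the length of the set of $\xi\in(0,1)$ for which $\{j:\pi_j>\xi\}=U$. These are the weights of the Lovász extension. They sum to one, at most $N+1$ of them are nonzero, and $\|\lambda(\pi)-\lambda(\pi')\|_1\le2\|\pi-\pi'\|_1$.

Put $\psi=\lambda/\|\lambda\|_2$. Since $\|\lambda\|_2\ge(N+1)^{-1/2}$,

$$\|\psi(\pi)-\psi(\pi')\|_1\le2\sqrt2\,(N+1)\|\lambda(\pi)-\lambda(\pi')\|_1\le6N^2\|\pi-\pi'\|_\infty. \tag{9}$$

Given $y_1,\dots,y_{r-1}$ and $z$, define

$$\pi_j=\operatorname{clip}_{[0,1]}\Big(N^2\max_{s<r,\,U}\langle y_s,c_{j,U}\rangle-1\Big), \tag{10}$$

with $\pi=0$ if $r=1$. For regular $z$, let $q_r$ be the projection of $\frac12\sum_U\psi_U(\pi)X_U$ onto $\mathbb B$. For other $z$, let $q_r=0$. By (9), the system has Lipschitz constant at most $12N^8\le N^9$.

*3) What the algorithm cannot see.* Condition on the algorithm's random seed and on the identities in the pool. Let $S$ be the set of these identities, and let $\zeta^{(1)},\dots,\zeta^{(n)}$ be the noise tables in the pool. Put

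$$\tilde u_{j,U}=u_{j,U}-N^{-4}\sum_{l=1}^n\zeta^{(l)}_{j,U},\qquad \tilde e_U=\theta_U-\rho\sum_{i\in S\setminus U}\tilde u_{i,U}.$$

Each $\tilde u_{j,U}$ is uncorrelated with every observed $c$-entry, so the same holds for $\tilde e_U$. For $j\notin S$, the vector $\tilde u_{j,U}$ is also uncorrelated with every observed $X$-entry. So is $\tilde e_U$, because its covariance with $\rho\theta_U+u_{i,U}$ is $(\rho-\rho)I_D/D$ for $i\in S\setminus U$.

All these vectors are jointly Gaussian. Hence each $\tilde e_U$, and each $\tilde u_{j,U}$ with $j\notin S$, is independent of the outputs $y_1,\dots,y_R\in\mathbb B$. Their coordinate variances are at most $N/D$ and $2/D$, respectively.

Consider the following events.

- All $\theta_U$, $u_{j,U}$ and $\zeta^{(l)}_{j,U}$ have squared norms within $\iota$ of 1, and pairwise inner products at most $\iota$ in absolute value.
- For all $r$, $U$ and $j\notin S$, we have $|\langle y_r,\tilde e_U\rangle|\le N\iota$ and $|\langle y_r,\tilde u_{j,U}\rangle|\le2\iota$.

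These comprise $e^{O(N)}$ conditions. By Gaussian and Bernstein tail bounds, each fails with probability at most $2e^{-cN^2}$. Thus all hold with probability at least $1-e^{-N}$, and we assume that they do.

Any linear combination of at most $2N^2$ vectors from the first event then has norm within a factor $1\pm0.01$ of the Euclidean norm of its coefficients. We call this *near-orthonormality*. Also $\|u_{j,U}-\tilde u_{j,U}\|\le2n/N^4$. Hence, for all $r$ and $U$,

$$|\langle y_r,u_{j,U}\rangle|\le N^{-2}\quad(j\notin S), \tag{11}$$

$$\Big|\Big\langle y_r,\ \theta_U-\rho\sum_{i\in S\setminus U}u_{i,U}\Big\rangle\Big|\le2N^{-2}. \tag{12}$$

We show that the output cannot be an $\alpha$-solution. Suppose that it is.

*4) The population means.* For $r\le R+1$, let $\pi^r$ be given by (10) with $u_{j,U}$ in place of $c_{j,U}$, and let $U_r=\{j:\pi_j^r=1\}$. The sets $U_r$ increase with $r$. By (11), $\pi^r$ vanishes outside $S$.

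Fix $r\le R$, write $\psi=\psi(\pi^r)$, and put

$$\theta=\sum_U\psi_U\theta_U,\qquad u_i=\sum_{U\not\ni i}\psi_Uu_{i,U}.$$

Every $U$ with $\psi_U>0$ satisfies $U_r\subseteq U\subseteq S$.

With probability at least $1-e^{-N}$, a fresh sample is regular and satisfies $|\langle y_s,\zeta_{j,U}\rangle|\le\iota$ for all $s,j,U$. Its vector (10) is then within $N^6\iota$ of $\pi^r$ in the maximum norm. By (9), its query value is within $6N^{-2}$ of $\frac12\sum_U\psi_UX_U$, a vector that lies in $\mathbb B$ by near-orthonormality. Averaged over the identity, this vector equals

$$\frac\rho2\theta-\frac\rho2\sum_U\frac{|U|}N\psi_U\theta_U+\frac1{2N}\sum_{i=1}^Nu_i.$$

The last two terms have norms at most $10^{-5}\rho$ and $0.51/\sqrt N$. Since $6N^{-2}+2e^{-N}\le\alpha/4$, it follows that $\|\mathbb E_Pq_r-\rho\theta/2\|\le\alpha$. By (4), $\|y_r-\rho\theta/2\|\le\rho/10$. Therefore

$$\|y_r\|\le0.61\rho,\qquad\langle y_r,\theta\rangle\ge\rho/3. \tag{13}$$

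*5) Counting excluded identities.* Multiply (12) by $\psi_U$ and sum over $U$. Since $\sum_U\psi_U\le\sqrt{N+1}$, the total error is at most $2\sqrt{N+1}/N^2\le\rho/12$. With (13), this gives

$$\sum_{i\in S}\langle y_r,u_i\rangle\ge1/4.$$

If $i\in U_r$, then $u_i=0$. If $i\notin U_{r+1}$, then $\langle y_r,u_{i,U}\rangle<2N^{-2}$ for every $U$. Identities of the second kind therefore contribute at most $2n\sqrt{N+1}/N^2\le1/8$ in total. By (13) and near-orthonormality,

$$\frac18\le\Big\langle y_r,\sum_{i\in U_{r+1}\setminus U_r}u_i\Big\rangle\le\rho\sqrt{|U_{r+1}\setminus U_r|}.$$

Summing over $r$ gives $n\ge|U_{R+1}|\ge R/(64\rho^2)=R/(25600\alpha^2)$. This contradicts $n\le10^{-5}R/\alpha^2$. ∎

### C. Proof of Lemma 2

In this appendix, $C$ and $O(\cdot)$ may depend on $\gamma$ and on nothing else. We work with step size 1 and rescale at the end. Put $T_0=Rk$ and

$$\mu=\frac\gamma8,\quad\lambda=1-\mu,\quad\ell=2+\gamma-\mu,\quad\kappa=\sqrt{1+\frac\gamma8},\quad a=\frac\gamma{10},\quad A=\frac4{\sqrt\gamma},\quad\xi=\frac\gamma{50}.$$

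The hypothesis on $k$ ensures that $k\ge2$ and

$$\Lambda a^{-2}\kappa^{-(k-2)}\le1. \tag{14}$$

*1) A bounded register.* Let $\chi(u)=2(1-e^{-u/2})$ for $u\ge0$. This function is concave and increasing, and $\frac34\min\{1,u\}\le\chi(u)\le u$. We construct a map $E$ from $\mathbb R^{RD}$ to a unit sphere such that

$$\|E(m+\delta)-E(m)-E'(m)\delta\|\le\|\delta\|^2 \tag{15}$$

everywhere and, whenever $\|m\|,\|m'\|\le3^{T_0}$,

$$(1-\xi)\chi(\|m-m'\|^2)\le\|E(m)-E(m')\|^2\le(1+\xi)\chi(\|m-m'\|^2). \tag{16}$$

We use random Fourier features [18]:

$$E(m)=p^{-1/2}\big(\cos\langle\omega_j,m\rangle,\ \sin\langle\omega_j,m\rangle\big)_{j\le p},$$

where the $\omega_j$ are independent standard Gaussian vectors and $p=\lceil C((RD)^4+RDT_0)\rceil$.

The empirical second and fourth moment tensors of the $\omega_j$ have expected squared Frobenius error $O((RD)^4/p)$. So with probability at least $3/4$, every unit vector $\delta$ satisfies

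$$\Big|\frac1p\sum_j\langle\omega_j,\delta\rangle^2-1\Big|\le\frac\xi4,\qquad\frac1p\sum_j\langle\omega_j,\delta\rangle^4\le4.$$

The second inequality gives (15). For $\delta=m-m'$,

$$\|E(m)-E(m')\|^2=\frac2p\sum_j\big(1-\cos\langle\omega_j,\delta\rangle\big),$$

and this has expectation $\chi(\|\delta\|^2)$. If $\|\delta\|^2\le\xi/4$, then (16) follows from the moment bounds, $|2(1-\cos x)-x^2|\le x^4/12$ and $|\chi(u)-u|\le u^2/4$.

For larger $\delta$, an additive error of $\xi^2/8$ suffices. The sum and its expectation are both 4-Lipschitz in $\delta$. Hoeffding's inequality on a $(\xi^2/200)$-net of the ball of radius $2\cdot3^{T_0}$ gives this error with probability at least $3/4$. Hence $E$ exists. From (16),

$$\min\{1,\|m-m'\|^2\}\le2\|E(m)-E(m')\|^2. \tag{17}$$

*2) Ideal states.* A *state* of level $t\in\{0,\dots,T_0\}$ is a triple $s=(t,m,o)$. The register $m=(m_1,\dots,m_R)\in(\mathbb R^D)^R$ satisfies $\|m\|\le3^t$, and the buffer $o\in\mathbb R^D$ satisfies $\|o\|\le2a$.

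The model space consists of one scalar *carrier* coordinate and blocks numbered $0,\dots,T_0$, each equal to $\mathbb R^{2p}\times\mathbb R^D$. Its dimension is as claimed. The point $x_s$ has carrier $(-1)^tA$, has $(E(m),o)$ in block $t$, and is zero elsewhere.

Put $t_r=(r-1)k+2$. For $t\ge t_r$, read slot $r$ of the register by

$$Y_r^t(m)=\operatorname{proj}_{\mathbb B}\big(a^{-2}\kappa^{-(t-t_r)}m_r\big).$$

If $t=t_r-2$ for some $r\le R$, let $Q_t(m;z)=q_r(Y_1^t(m),\dots,Y_{r-1}^t(m);z)$. For other $t$, let $Q_t=0$. By (14), $Q_t$ is 1-Lipschitz in $m$.

For $t<T_0$, the *successor* of $s$ under $z$ is $(t+1,m^+,aQ_t(m;z))$. Here $m^+=\kappa m$, except that at $t=t_r-1$ slot $r$ is overwritten by $ao$. Thus $m^+$ does not depend on $z$, and $\|m^+\|\le2\cdot3^t$. Write $x_s^+=x_s^+(z)$ for the point of the successor.

*3) An interpolation inequality.* Fix $z$ and two states $s,s_0$ of levels below $T_0$. Put

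$$w_s=\lambda x_s-x_s^+,\qquad\Delta=x_s-x_{s_0},\qquad\Delta^+=x_s^+-x_{s_0}^+.$$

We claim that

$$\Gamma(s,s_0):=\frac\lambda2\|\Delta\|^2-\langle x_s^+,\Delta\rangle-\frac{\|\lambda\Delta-\Delta^+\|^2}{2\ell}\ge\frac\gamma{24}\|\Delta\|^2. \tag{18}$$

This is a strict form of the smooth convex interpolation condition of [19].

Suppose first that the levels are equal, and let $\Delta E$ and $\Delta o$ be the two parts of $\Delta$. The successor registers differ in squared norm by at most $\kappa^2\|\Delta m\|^2+a^2\|\Delta o\|^2$. The successor buffers differ in squared norm by at most $4a^2\min\{1,\|\Delta m\|^2\}$. By concavity of $\chi$, (16) and (17),

$$\|\Delta^+\|^2\le\Big(\kappa^2\frac{1+\xi}{1-\xi}+8a^2\Big)\|\Delta E\|^2+2a^2\|\Delta o\|^2\le\Big(1+\frac\gamma2\Big)\|\Delta\|^2. \tag{19}$$

The final bound also holds when the levels differ by a nonzero even number, because then $\|\Delta\|^2\ge2$ and $\|\Delta^+\|^2\le2(1+a^2)$.

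For every even difference, including zero, $\Delta$ has zero carrier and is orthogonal to $x_s^+$ and to $\Delta^+$. Since $\lambda(\ell-\lambda)=\lambda(1+\gamma)\ge1+3\gamma/4$,

$$2\ell\,\Gamma=\lambda(\ell-\lambda)\|\Delta\|^2-\|\Delta^+\|^2\ge\frac\gamma4\|\Delta\|^2.$$

As $\ell\le3$, this proves (18) for even differences.

For an odd difference, the carrier contributes

$$2(1+\lambda)A^2\Big(1-\frac{1+\lambda}\ell\Big)=\frac{2(1+\lambda)A^2\gamma}{\ell}\ge16$$

to $\Gamma$. Each of the four block vectors involved has norm at most $1.02$, so the blocks contribute at least $-7$. Thus $\Gamma\ge9$, while $\|\Delta\|^2\le69/\gamma$. This completes the proof of (18).

*4) The loss.* Define

$$\Phi_z(x)=\max_s\Big\{\langle w_s,x-x_s\rangle+\frac{\|w_s\|^2}{2\ell}+\frac\lambda2\|x_s\|^2\Big\},\qquad H_z(x)=\min_{x'}\Big\{\Phi_z(x')+\frac\ell2\|x-x'\|^2\Big\}.$$

The maximum is over the compact set of states of levels below $T_0$, and each term is continuous in $s$. We use two standard facts [20].

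- The Moreau envelope $H_z$ is convex and $\ell$-smooth, and $\bar w=\nabla H_z(x)$ belongs to $\partial\Phi_z(x-\bar w/\ell)$.
- The subdifferential of $\Phi_z$ at a point is the convex hull of the slopes $w_s$ of the maximizers there.

Let $\varphi$ be the Huber function that equals $\mu\|x\|^2/2$ for $\|x\|\le A+3$ and grows linearly in $\|x\|$ beyond that. Then $f_z=\varphi+H_z$ is convex, $(2+\gamma)$-smooth and $G$-Lipschitz, where $G=3(A+3)$. Put $f=\mathbb E_Pf_z$.

*5) One exact step.* Let $s_0=(t,m,o)$ with $t<T_0$. Let $x=x_{s_0}+e$ with $\|e\|\le c_0$, where $c_0>0$ is sufficiently small in terms of $\gamma$. Let $b$ be the norm of the part of $e$ outside blocks $0,\dots,t-1$. We claim that

$$x-\nabla f(x)=x_{s_1}+\lambda e+j+O(b^2). \tag{20}$$

Here $j$ is supported on block $t$ with $\|j\|\le Cb$, and $s_1=(t+1,m',o')$ is a state with

$$\|m'-m^+\|+\|o'-a\,\mathbb E_PQ_t(m;z)\|\le Cb. \tag{21}$$

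Fix $z$. Write $\bar w=\nabla H_z(x)=\mathbb E_\nu w_s$, where $\nu$ is a finitely supported distribution on the maximizers at $x-\bar w/\ell$. At that point, the term of $\Phi_z$ indexed by $s$ equals

$$\langle w_s,x-x_s\rangle+\frac\lambda2\|x_s\|^2+\frac{\|w_s-\bar w\|^2-\|\bar w\|^2}{2\ell}.$$

Its $\nu$-average is at least its value at $s_0$. Since $\mathbb E_\nu\|w_s-\bar w\|^2\le\mathbb E_\nu\|w_s-w_{s_0}\|^2$, rearranging gives

$$\mathbb E_\nu\Gamma(s,s_0)\le\mathbb E_\nu\langle w_s-w_{s_0},e\rangle. \tag{22}$$

Put $d_s=\|x_s-x_{s_0}\|$. If $s$ has level $t$, then $w_s-w_{s_0}$ is supported on blocks $t$ and $t+1$, and (19) bounds the inner product in (22) by $2d_sb$. Otherwise $d_s^2\ge2$, and the inner product is at most $2Gc_0\le\gamma d_s^2/48$. By (18), $\frac{\gamma}{48}\mathbb E_\nu d_s^2\le2b\,\mathbb E_\nu d_s$, and so

$$\mathbb E_\nu d_s^2\le Cb^2. \tag{23}$$

Since $\nabla\varphi(x)=\mu x$,

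$$x-\nabla f_z(x)=\mathbb E_\nu x_s^++\lambda e-\lambda\,\mathbb E_\nu(x_s-x_{s_0}).$$

Call $s$ *near* if it has level $t$ and its register is within distance 1 of $m$. By (17), all other states have $d_s^2\ge1/2$. They therefore have total mass $O(b^2)$, and replacing them by $s_0$ changes the right side by $O(b^2)$.

For a near state, $x_s-x_{s_0}$ is supported on block $t$. By (15) and (17), $x_s^+-x_{s_0}^+$ is supported on block $t+1$, where it equals

$$(E'(m^+)\delta_s,\ \delta'_s)+O(d_s^2),\qquad\|\delta_s\|+\|\delta_s'\|\le Cd_s.$$

By (23), the vector $x-\nabla f_z(x)-x_{s_0}^+(z)-\lambda e$ is consequently a sum of three terms:

- $(E'(m^+)\delta,\delta')$ in block $t+1$, with $\|\delta\|+\|\delta'\|\le Cb$;
- a vector in block $t$ of norm at most $Cb$;
- a vector of norm at most $Cb^2$.

The set of such sums is compact, convex and independent of $z$. It therefore also contains the expectation over $z$. Applying (15) once more gives (20) and (21), with $m'=m^++\delta$ and $o'=a\,\mathbb E_PQ_t(m;z)+\delta'$. These define a valid state when $c_0$ is small.

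*6) The inexact trajectory.* Let $x^0=x_{(0,0,0)}$, and suppose that

$$\|x^{t+1}-x^t+\nabla f(x^t)\|\le G\varepsilon\quad\text{for all }t<T_0. \tag{24}$$

Applying (20) repeatedly gives states $s^t=(t,m^t,o^t)$ and errors $e^t=x^t-x_{s^t}$. Let $b_t$ be the norm of $e^t$ outside blocks $0,\dots,t-1$. The term $j$ in (20) does not count toward $b_{t+1}$, so

$$b_{t+1}\le\lambda b_t+Cb_t^2+G\varepsilon,\qquad\|e^{t+1}\|\le\lambda\|e^t\|+Cb_t+G\varepsilon.$$

For $\varepsilon\le\varepsilon_\gamma$, induction gives $b_t\le2G\varepsilon/\mu$ and $\|e^t\|\le C\varepsilon\le c_0$. This justifies every application of (20), and shows that $\|x^t\|\le A+3$.

*7) Decoding.* The decoder chooses $\tilde m$ with $\|\tilde m\|\le3^{T_0}$ to minimize the distance from $E(\tilde m)$ to the first part of block $T_0$ of $x^{T_0}$, breaking ties lexicographically. It outputs $y_r=Y_r^{T_0}(\tilde m)$. The decoder does not depend on $P$, and (17) gives $\|\tilde m-m^{T_0}\|\le C\varepsilon$.

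For $t_r\le t<T_0$, (21) gives $\|m_r^{t+1}-\kappa m_r^t\|\le C\varepsilon$. Summing a geometric series, we obtain

$$\|y_r-Y_r^t(m^t)\|\le C\varepsilon\,\kappa^{-(t-t_r)}\quad\text{for }t_r\le t\le T_0. \tag{25}$$

Fix $r$ and put $t=t_r-2$. Applying (21) at steps $t$ and $t+1$ gives

$$m_r^{t_r}=a^2\,\mathbb E_PQ_t(m^t;z)+O(\varepsilon).$$

With (25), this yields $y_r=\mathbb E_PQ_t(m^t;z)+O(\varepsilon)$. For every $r'<r$ we have $t-t_{r'}\ge k-2$. Hence (25) and (14) give, for every $z$,

$$\|Q_t(m^t;z)-q_r(y_1,\dots,y_{r-1};z)\|\le C\varepsilon\Lambda\kappa^{-(k-2)}\le C\varepsilon.$$

Thus $y_1,\dots,y_R$ is a $C\varepsilon$-solution.

*8) Rescaling.* Define

$$h(v;z)=\eta G^{-2}f_z(x^0+Gv/\eta).$$

This loss is convex, 1-Lipschitz and $((2+\gamma)/\eta)$-smooth. Under the change of variables $x^t=x^0+Gv_t/\eta$, an $\varepsilon$-faithful update without projection satisfies (24). Since $\|x^t-x^0\|\le2(A+3)\le G$, every such iterate has $\|v_t\|\le\eta$. By induction, the projection in (1) never acts. ∎
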